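# REVERSE CONVEX PROBLEMS: NEARLY SHORTEST OPTIMALITY CERTIFICATES UP TO DIMENSION FOUR AT POLYNOMIAL PRECISION

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ linearized problems, each solved within $\varepsilon$, suffice to prove a lower bound for a reverse convex problem. In dimension at most four, we find a proof of that bound after $O_\eta(N^{1+\eta}\varepsilon^{-\eta})$ linearized problems, for every $\eta>0$. In dimension five, $N^{3/2-o(1)}$ may be necessary. The upper bound rests on an incidence theorem: $T$ points and $T$ halfspaces in $\mathbb R^4$, with polynomially bounded integer data and no $K_{s,s}$, have $O(sT^{1+\eta})$ incidences. The previous exponent was $4/3$. Under the same restriction on coordinates, 4-polytopes have subpolynomial fatness, and a randomized algorithm finds Euclidean minimum spanning trees in $\mathbb R^3$ in time $O(T^{1+\eta})$.

## 1. Introduction

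Let $f,g:\mathbb R^n\to\mathbb R$ be convex, and let $S$ be a compact convex subset of the unit ball $\mathbb B$. Our subject is the problem

$$\text{minimize } f(x),\qquad \text{subject to } x\in S,\quad g(x)\ge0. \tag{RP}$$

A number $\alpha$ lies strictly below the optimal value exactly when $g<0$ on

$$F=\{x\in S\mid f(x)\le\alpha\}. \tag{1.1}$$

With $\alpha$ slightly below $f(z)$, this says that a feasible point $z$ is nearly optimal. We suppose that $F\neq\emptyset$. The optimality conditions of Strekalovsky [12] and Tseveendorj [14] examine $F$ through the *linearized problems*

$$h(c)=\max\{\langle c,x\rangle\mid x\in F\}, \tag{1.2}$$

where $c$ is a subgradient of $g$ at a point of the surface $g=0$. If $\{g<0\}$ is nonempty and bounded, every direction arises in this way.

The algorithm of [13, 14] solves finitely many such problems, and it is correct if the chosen points form a "resolving set." Few such sets are known. The one in [14, Proposition 4.1] depends on which maximizer of (1.2) is returned. We use the following notion, which depends only on optimal values.

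*Definition 1.1.* A finite set $R$ of unit vectors is an *$\varepsilon$-certificate* if $g<0$ on

$$\{x\in\mathbb B\mid \langle c,x\rangle\le h(c)+\varepsilon\ \ \forall c\in R\}. \tag{1.3}$$

A *certificate* is a $0$-certificate.

A method that sees $F$ only through (1.2) cannot accept the bound $\alpha$ until its directions form a certificate. Indeed, if (1.3) with $\varepsilon=0$ contains a point $x$ with $g(x)\ge0$, then $\operatorname{co}(F\cup\{x\})$ is consistent with all the answers.

We ask whether a certificate can be found at about the cost of checking the shortest one. When $1/\varepsilon$ is polynomial in the length of that certificate, the answer is yes for $n\le4$ (Theorem 3.2) and no for $n=5$ (Theorem 4.1).

The main step is an almost linear incidence bound for points and halfspaces in $\mathbb R^4$ (Theorem 2.7). For polynomially bounded integer data, its proof replaces the exponent $4/3$ by $1+\eta$ in three problems:

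- incidences with halfspaces in $\mathbb R^4$ [3];
- vertex–facet incidences of 4-polytopes [6, 7];
- closest red–blue pairs and minimum spanning trees in $\mathbb R^3$ [1].

All our upper bounds contain an arbitrarily small power of the precision. We prove nothing for unrestricted real coordinates.

Section 2 contains the incidence theorem, Section 3 the algorithm for (RP), and Section 4 the example in dimension five. Spanning trees are treated in the appendix.

We write $\operatorname{co}$ for the convex hull and $\mathbb S$ for the unit sphere of $\mathbb R^5$. Measures are Borel, and families may contain repeated members. The letter $C_\eta$ denotes a constant depending only on $\eta$.

## 2. Points and halfspaces in dimension four

In homogeneous coordinates, points and halfspaces of $\mathbb R^4$ become vectors of $\mathbb R^5$, and incidence becomes membership in

$$Z=\{(x,y)\in\mathbb S\times\mathbb S\mid\langle x,y\rangle\le0\}.$$

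Fix $0<\eta<1$ and put $\varphi(a,b)=ab^\eta+ba^\eta$. We first exclude a continuous analogue of a configuration with many incidences. Let $\mu,\nu$ be probability measures on $\mathbb S$, and let $\pi$ be a finite measure on $Z$.

*Assumption 2.1.* We have $\langle x,y\rangle\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$.

*Assumption 2.2.* For all Borel sets $A,B\subset\mathbb S$ and every linear hyperplane $H$,

$$\pi(A\times B)\le\varphi(\mu(A),\nu(B)),\qquad \pi(\mathbb S\times H)=0. \tag{2.1}$$

**THEOREM 2.3.** *Under Assumptions 2.1 and 2.2, $\pi=0$.*

By (2.1), the marginals of $\pi$ are absolutely continuous with respect to $\mu$ and $\nu$. Hence $\langle x,y\rangle=0$ for $\pi$-almost all $(x,y)$. Let $\sigma$ be the first marginal of $\pi$, and let $\nu_x$ be the conditional distribution of $y$ given $x$. For $\sigma$-almost all $x$,

$$x\in\operatorname{supp}\mu,\qquad \nu_x(x^\perp\cap\operatorname{supp}\nu)=1. \tag{2.2}$$

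The second part of (2.1) then shows that $\sigma$ has no atoms. We need two lemmas.

**LEMMA 2.4.** *Let $A_j$ be finitely many disjoint Borel sets with $\mu(A_j)\le\zeta$. Let $B_j$ be Borel sets such that no point lies in more than $m$ of them. Then*

$$\sum_j\pi(A_j\times B_j)\le m\zeta^\eta+(m\zeta)^\eta. \tag{2.3}$$

*The same holds with the two factors exchanged.*

*Proof.* Since $\sum\nu(B_j)\le m$, we have $\sum\nu(B_j)\mu(A_j)^\eta\le m\zeta^\eta$. Since $\sum\mu(A_j)\le1$, Hölder's inequality gives

$$\sum\mu(A_j)\nu(B_j)^\eta\le\Big(\sum\mu(A_j)\nu(B_j)\Big)^\eta\le(m\zeta)^\eta.$$

Now apply (2.1). □

**LEMMA 2.5.** *For $\sigma$-almost all $x$, the measure $\nu_x$ vanishes on every two-dimensional linear subspace.*

*Proof.* Let $K$ be the closed convex cone generated by $\operatorname{supp}\nu$. For $y\in K$ put

$$L(y)=\{v\mid y\pm tv\in K\text{ for some }t>0\}.$$

This is a linear subspace containing $y$. It is a Borel function of $y$, because $\operatorname{dist}(v,L(y))$ is the infimum over positive integers $j$ of the lower semicontinuous functions $y\mapsto\operatorname{dist}(v,\{w\mid y\pm w/j\in K\})$.

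If $x\in\operatorname{supp}\mu$ and $\langle x,y\rangle=0$, then $L(y)\subset x^\perp$. So the second marginal of $\pi$ is carried by the set of $y$ with $L(y)\ne\mathbb R^5$. On this set each fibre of $L$ lies in a hyperplane, and is therefore null for that marginal. Delete the countably many fibres of positive $\nu$-measure. For any $\zeta>0$, the rest can be divided into finitely many Borel unions of fibres $B_j$ with $\nu(B_j)\le\zeta$.

Fix a positive integer $m$ and put $A_j=\{x\mid\nu_x(B_j)\ge1/m\}$. No $x$ lies in more than $m$ of these sets, so Lemma 2.4 gives

$$\sigma\Big(\bigcup A_j\Big)\le m\sum\pi(A_j\times B_j)\le m\big(m\zeta^\eta+(m\zeta)^\eta\big).$$

Let $\zeta\to0$ and then $m\to\infty$. We conclude that almost every $\nu_x$ vanishes on every fibre of $L$.

The map $L$ is constant on the relative interior of any convex set $D\subset K$. Indeed, for $y,y'$ in that relative interior, write $y'=\theta y+(1-\theta)y''$ with $y''\in D$ and $0<\theta\le1$. Then $y\pm tv\in K$ implies $y'\pm\theta tv\in K$.

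If $P$ is a two-dimensional subspace, the relative boundary of the cone $K\cap P$ contains at most two unit vectors. Thus $\mathbb S\cap K\cap P$ is covered by three fibres, and $\nu_x(P)=0$. □

*Proof of Theorem 2.3.* Suppose that $\pi\ne0$. We will order the points $x$ by one real parameter and show that $y$ nearly determines most of its digits. This will contradict Lemma 2.4. Fix an integer $b$ with $b^{\eta/3}\ge6$, and put $p=\eta/(6b)$.

*The parameter.* Give the probability measures on $\mathbb S$ the weak topology. By Lemma 2.5, the support of the image of $\sigma$ under $x\mapsto\nu_x$ contains a measure $\lambda_0$ that vanishes on two-dimensional subspaces. Three independent samples $y_1,y_2,y_3$ of $\lambda_0$ are almost surely linearly independent. By Fubini's theorem, almost every pair $a_1,a_2\in\mathbb R^5$ has the following properties:

(i) $\det(y_1,y_2,y_3,a_1,a_2)\ne0$ almost surely;

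(ii) $t(x)=\langle x,a_2\rangle/\langle x,a_1\rangle$ is defined $\sigma$-almost everywhere, and $t(x)\ne t(x')$ for $\sigma\times\sigma$-almost all $(x,x')$.

Fix such a pair. By (i), $\lambda_0(u^\perp)=0$ for every nonzero $u$ orthogonal to $a_1$ and $a_2$.

We claim that $\lambda_0$ has a neighborhood $\mathcal N$ such that, for all $\lambda,\lambda'\in\mathcal N$ and all $u\perp a_1,a_2$,

$$\lambda'\{y\mid\langle u,y\rangle>0\}=1\quad\Longrightarrow\quad\lambda\{y\mid\langle u,y\rangle\le0\}\le p. \tag{2.4}$$

Otherwise there are counterexamples with $\lambda_k,\lambda_k'\to\lambda_0$ and unit vectors $u_k\to u$. In the limit, $\langle u,y\rangle\ge0$ holds $\lambda_0$-almost everywhere, while $\lambda_0\{\langle u,y\rangle\le\rho\}\ge p$ for every $\rho>0$. So $\lambda_0(u^\perp)\ge p$, a contradiction.

Replacing $a_1$ by $-a_1$ if necessary, choose a Borel set $E$ with $\sigma(E)>0$ on which (2.2) holds and

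$$\nu_x\in\mathcal N,\qquad\langle x,a_1\rangle>0,\qquad d\sigma/d\mu>0.$$

On $E$ the measures $\mu$ and $\sigma$ are equivalent, so the distribution of $t$ has no atoms for either. Write $\bar x=x/\langle x,a_1\rangle$.

*The digits.* Divide $E$, in the order of $t$, into $b$ cells of equal $\mu$-measure. Divide each cell in the same way, and continue. For each cell $I$, including $E$, choose a point $s_i$ in its $i$th child, for $1\le i\le b$, so that

$$\langle s_i,y\rangle>0\quad\text{for }\nu_{s_k}\text{-almost all }y,\qquad i\ne k. \tag{2.5}$$

Almost every choice will do, since $\int\nu_{s'}(s^\perp)\,d\sigma(s')=\pi(\mathbb S\times s^\perp)=0$ for each $s$. Let $j(I,y)$ be the least index $i$ that minimizes $\langle\bar s_i,y\rangle$.

Let $x$ lie in the $j$th child of $I$, and let $j<i<b$. Then $t(x)<t(s_i)<t(s_{i+1})$. So for some $0<\theta<1$ the vector

$$u=(1-\theta)\bar x+\theta\bar s_{i+1}-\bar s_i$$

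is orthogonal to $a_1$ and $a_2$. By (2.2), (2.5), and Assumption 2.1, we have $\langle u,y\rangle>0$ for $\nu_{s_i}$-almost all $y$. By (2.4), the same inequality holds with $\nu_x$-probability at least $1-p$. Since $\langle x,y\rangle=0$ for $\nu_x$-almost all $y$, it then gives

$$\langle\bar s_i,y\rangle<\theta\langle\bar s_{i+1},y\rangle\le\langle\bar s_{i+1},y\rangle,$$

and hence $j(I,y)\ne i+1$. The argument to the left of $j$ is the same. Therefore

$$\nu_x\{y\mid |j(I,y)-j|>1\}\le bp=\eta/6. \tag{2.6}$$

*The contradiction.* A cell of depth $r$ is reached by choosing a child $r$ times. Call a choice *exceptional for $y$* if it differs from $j(I,y)$ by more than one. For a cell $A$ of depth $r$, let $B_A$ be the set of $y$ for which at most $\eta r/3$ of its choices are exceptional. By (2.6) and Markov's inequality,

$$\sum_A\pi(A\times B_A)\ge\sigma(E)/2.$$

On the other hand, $\mu(A)\le b^{-r}$, and each $y$ lies in at most $2^r3^rb^{\eta r/3}\le b^{2\eta r/3}$ of the sets $B_A$. By Lemma 2.4, the sum tends to zero as $r\to\infty$. □

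We now pass to a finite statement. A *test* is a triple $(A,B,w)$, where $A,B$ are finite unions of closed caps of $\mathbb S$, $0<w\le1$, and $|\langle e,y\rangle|\le w$ on $B$ for some unit vector $e$. A *cover* is a finite family of tests with weights $\omega_i>0$ such that $\sum\omega_i1_{A_i\times B_i}\ge1$ on $Z$. The *cost* of a weighted family of tests is

$$\sum_i\omega_i\,\varphi(\mu(A_i),\nu(B_i))\,w_i^\eta. \tag{2.7}$$

**PROPOSITION 2.6.** *There are $\gamma>0$, a finite list of covers, and a finite list of pairs of open caps $(A,B)$ with $\langle x,y\rangle<0$ on $A\times B$, all depending only on $\eta$, with the following property. For all probability measures $\mu,\nu$ on $\mathbb S$, either*

(i) *a listed pair has $\mu(A)>\gamma$ and $\nu(B)>\gamma$, or*

(ii) *a listed cover has cost less than $1/48$.*

*Proof.* For a fixed pair of caps and a fixed $\gamma$, condition (i) is weakly open. So is (ii) for a fixed cover, since its sets are closed. By compactness, it suffices to treat one pair $\mu,\nu$.

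If Assumption 2.1 fails, small caps give (i). Suppose that it holds. We follow Howroyd's proof of Frostman's lemma (see [11, Chapter 8]). For $\psi\in C(Z)$, let $q(\psi)$ be the infimum of the costs of finite weighted families with $\sum\omega_i1_{A_i\times B_i}\ge\psi$ on $Z$. The functional $q$ is finite and sublinear, and it vanishes for $\psi\le0$. The Hahn–Banach and Riesz theorems give a measure $\pi$ on $Z$ with $\pi(Z)=q(1)$ and $\int\psi\,d\pi\le q(\psi)$ for all $\psi$.

If $(A',B',w)$ is a test and compact sets $A,B$ lie in the interiors of $A',B'$, then Urysohn's lemma gives

$$\pi(A\times B)\le\varphi(\mu(A'),\nu(B'))\,w^\eta.$$

Take $w=1$ and shrink $A',B'$. This proves the first part of (2.1) for compact sets, and then for Borel sets by regularity. If $B$ lies in a hyperplane, $w$ may be arbitrarily small, which proves the second part. Theorem 2.3 gives $q(1)=0$, and (ii) follows. □

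**THEOREM 2.7.** *Let $X,Y$ be families of at most $T$ vectors each in the unit ball of $\mathbb R^5$. Let $1\le s\le T$ be an integer, and let $0<\varepsilon\le1$. Suppose that there are no subfamilies $X_0,Y_0$ of size $s$ with $\langle x,y\rangle\le\varepsilon$ on $X_0\times Y_0$. Then, for every $\eta>0$,*

$$\#\{(x,y)\in X\times Y\mid\langle x,y\rangle\le-\varepsilon\}\le C_\eta\,sT\Big(\frac{T}{s\varepsilon}\Big)^{\eta}. \tag{2.8}$$

*Proof. General position.* Choose a prime $\ell$ with $T/s\le\ell\le4T/s$. Label the members of $Y$ by residues modulo $\ell$, using each label at most $s$ times. Put $\Lambda=4\ell/\varepsilon$. Replace a member $y$ with label $j$ by an integer vector $y'$ such that

$$y'\equiv(1,j,j^2,j^3,j^4)\pmod\ell,\qquad|y'-\Lambda y|\le2\ell.$$

Then $\langle x,y\rangle\le-\varepsilon$ implies $\langle x,y'\rangle<0$, and $\langle x,y'\rangle\le0$ implies $\langle x,y\rangle\le\varepsilon$. Discard the zero members of $X$ and normalize all vectors. By the Vandermonde formula modulo $\ell$, any five members of $Y$ with distinct labels now have determinant at least $(2\Lambda)^{-5}$ in absolute value.

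*A potential.* Call a pair $X,Y$ of families of at most $T$ unit vectors a *configuration* if:

- $Y$ is labeled, with each label used at most $s$ times;
- any five members of $Y$ with distinct labels are independent;
- no two subfamilies of size $s$ have $\langle x,y\rangle<0$ throughout.

Let $J$ be its number of pairs in $Z$. Call the configuration *proper* if $X\neq\emptyset$ and at least five labels occur. An improper configuration has $J\le4s|X|$. For a proper one, let $\Delta\in(0,1]$ be the least absolute determinant of five members of $Y$ with distinct labels, and put

$$\Phi=\varphi(|X|,|Y|)\,\Delta^{-\eta}.$$

A test $(A,B,w)$ with vector $e$ produces a *child* configuration. Let $G=\mathrm{Id}+(w^{-1}-1)ee^\top$. Apply $G^{-1}$ to $X\cap A$ and $G$ to $Y\cap B$, and normalize. This preserves the signs of inner products. Since $\det G=1/w$ and $|Gy|\le\sqrt2$ on $B$, a proper child has $\Delta'\ge\Delta/(6w)$.

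Let $\mu,\nu$ be uniform on $X,Y$. We have $\varphi(aa',bb')\le\varphi(a,b)\varphi(a',b')$. Hence a cover of cost less than $1/48$ satisfies

$$\sum_{i:\ \text{child }i\text{ proper}}\omega_i\Phi_i\le\Phi/8. \tag{2.9}$$

*The estimate.* Let $\Gamma$ be the supremum of $J/(s^{1-\eta}\Phi)$ over proper configurations. It is at most $T^2$.

If $\min(|X|,|Y|)\le s/\gamma$, then $J\le|X||Y|$ shows that the ratio is at most $1/\gamma$. Otherwise case (i) of Proposition 2.6 is impossible, so some listed cover satisfies (2.9). Let $W$ bound the total weights of the listed covers. Then

$$J\le\sum\omega_iJ_i\le\Gamma s^{1-\eta}\Phi/8+4Ws|X|\le(\Gamma/8+4W)\,s^{1-\eta}\Phi.$$

Consequently $\Gamma\le\max(1/\gamma,5W)$, which depends only on $\eta$.

If the initial configuration is proper, it has $\Phi\le2T^{1+\eta}(2\Lambda)^{5\eta}$. If it is improper, it has $J\le4sT$. This proves (2.8) with $6\eta$ in place of $\eta$, which suffices because $\eta$ is arbitrary. □

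**COROLLARY 2.8.** *Let $\eta>0$ and $U\ge1$.*

(a) *Take $T$ points and $T$ closed halfspaces in $\mathbb R^4$, given by integers of absolute value at most $U$. If no $s$ of the points lie in $s$ common halfspaces, there are at most $C_\eta\,sT(TU)^\eta$ incidences.*

(b) *A 4-polytope with vertices in $\{-U,\dots,U\}^4$, having $f_0$ vertices and $f_3$ facets, has at most $C_\eta(f_0+f_3)^{1+\eta}U^\eta$ vertex–facet incidences. The same bound holds for its numbers $f_1$ of edges and $f_2$ of two-dimensional faces.*

(c) *Let finite families $X,Y$ in the unit ball of $\mathbb R^5$ carry rational probability weights, and let $0<\varepsilon\le1$. Suppose that the pairs with $\langle x,y\rangle\le-\varepsilon$ have weight at least $\delta>0$. Then there are subfamilies $X_0,Y_0$, each of weight at least $\delta^{1+\eta}\varepsilon^\eta/C_\eta$, with $\langle x,y\rangle\le\varepsilon$ on $X_0\times Y_0$.*

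*Proof.* (a) Represent a point $p$ by $(p,1)$, and the halfspace $\langle a,\cdot\rangle\le b$ by $(2a,-2b-1)$. The inner product is at most $-1$ for an incidence and at least $1$ otherwise. Rescale, and use Theorem 2.7 with $\varepsilon$ of order $U^{-2}$.

(b) The closed outer halfspaces of the facets have integer descriptions with entries $O(U^4)$. Three facets share at most two vertices, so (a) applies with $s=3$. A facet with $v$ vertices has at most $3v$ edges and $2v$ two-dimensional faces.

(c) Replace the weights by repetitions, so that both families have $T$ members, with $T$ large. Suppose that there are no such subfamilies of weight $\rho$. Theorem 2.7, with $s=\lceil\rho T\rceil$ and exponent $\eta'=\eta/(1+\eta)$, gives $\delta\le2C_{\eta'}\rho(\rho\varepsilon)^{-\eta'}$. Solve for $\rho$. □

*Remark 2.9.* For fixed $s$ and arbitrary real data, Chan and Har-Peled [3] bound the incidences by $O(T)$ in dimensions two and three, and by $O(T^{4/3})$ in dimensions four and five. The latter bound is attained in dimension five. In dimension four, Hunter, Milojević, Sudakov, and Tomon [10] construct examples with $\Omega(T\log T/\log\log T)$ incidences. The exponent $4/3$ for polytopes goes back to Edelsbrunner and Sharir [6]. The growth of the *fatness* $(f_1+f_2)/(f_0+f_3)$ is studied by Eppstein, Kuperberg, and Ziegler [7]. We know of no earlier improvement of the exponent $4/3$ for polynomially bounded coordinates.

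## 3. Algorithm and its complexity

We return to (RP), with $n\le4$ and $0<\varepsilon\le1/2$. The function $g$ is known. The set $F$ is available only through *calls* that return some maximizer of (1.2), and only these calls are counted.

Put $\tau=\varepsilon/8$. Let $X$ be a $\tau$-net of $\{x\in\mathbb B\mid g(x)\ge0\}$, contained in that set. Let $Y$ consist of the pairs $(c,\beta)$ with $c$ in a $\tau$-net of the unit sphere and $\beta\in\tau\mathbb Z\cap[-2,2]$. Both sets can be chosen with size polynomial in $1/\varepsilon$. A pair is *valid* if $h(c)\le\beta$. It *cuts* $x$ if $\langle c,x\rangle-\beta\ge4\tau$.

The algorithm takes a guess $M$ for the length of a certificate. It deletes members of $X$ and $Y$, and it keeps weights on $Y$, initially equal to one.

Suppose that every remaining $x$ is cut by at least a fraction $1/(2M)$ of the weight. Apply Corollary 2.8(c) to the vectors $(x,1)/4$ and $(-c,\beta+3\tau)/4$, padded with zeros if $n<4$, with margin $\tau/16$. For $\rho=M^{-1-\eta}\varepsilon^\eta/C_\eta$, it gives sets $X_0,Y_0$ such that

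$$|X_0|\ge\rho|X|,\qquad\operatorname{weight}(Y_0)\ge\rho\operatorname{weight}(Y),\qquad\langle c,x\rangle-\beta\ge2\tau\ \text{ on }X_0\times Y_0. \tag{3.1}$$

We also use Rado's centerpoint theorem. It says that the convex hull of a finite weighted set in $\mathbb R^d$ has a point such that every closed halfspace containing that point carries at least $1/(d+1)$ of the weight.

**ALGORITHM 3.1.**

*Step 1.* If $X=\emptyset$, output the nonzero directions used so far, normalized, and stop.

*Step 2.* If some $x\in X$ is cut by less than a fraction $1/(2M)$ of the weight, double the weights of the pairs that cut it, and go to Step 1.

*Step 3.* Find $X_0,Y_0$ satisfying (3.1), and a centerpoint $(\bar c,\bar\beta)$ of $Y_0$.

*Step 4.* Obtain a maximizer $u$ of $\langle\bar c,\cdot\rangle$ over $F$.

*Step 5.* If $\langle\bar c,u\rangle\le\bar\beta$, delete $X_0$ from $X$. Otherwise delete from $Y$ all pairs with $\langle c,u\rangle>\beta$. Go to Step 1.

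**THEOREM 3.2.** *Let $n\le4$, $0<\varepsilon\le1/2$, and $\eta>0$. Suppose that an $\varepsilon$-certificate with $N\ge1$ directions exists. Then, without knowing $N$, one can find a certificate with at most*

$$C_\eta N^{1+\eta}\varepsilon^{-\eta} \tag{3.2}$$

*calls, whichever maximizers are returned.*

*Proof.* The centerpoint lies in $\operatorname{co}Y_0$. Thus $|\bar c|\le1$, and $\langle\bar c,x\rangle\ge\bar\beta+2\tau$ on $X_0$. When $X_0$ is deleted, every point within $\tau$ of it therefore violates $\langle\bar c,x\rangle\le h(\bar c)$. So any output is a certificate.

Let $c_1,\dots,c_N$ be an $\varepsilon$-certificate. For each $j$ choose $(c,\beta)\in Y$ with

$$|c-c_j|\le\tau,\qquad h(c_j)+\tau\le\beta\le h(c_j)+2\tau.$$

These pairs are valid, so they are never deleted. Every $x\in X$ satisfies $\langle c_j,x\rangle>h(c_j)+8\tau$ for some $j$, and is then cut by the corresponding pair.

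Suppose that $M\ge N$. A doubling in Step 2 multiplies the total weight by at most $1+1/(2M)$, and it doubles the weight of at least one chosen pair. A deletion from $Y$ removes all pairs in the closed halfspace

$$\langle c,u\rangle-\beta\ge\langle\bar c,u\rangle-\bar\beta.$$

This halfspace contains the centerpoint, so the deletion removes at least a fraction $\rho/6$ of the weight. Let $|X|,|Y|$ now denote the initial sizes. After $k$ doublings and $l$ deletions from $Y$,

$$2^{k/M}\le|Y|\exp\Big(\frac{k}{2M}-\frac{\rho l}{6}\Big).$$

It follows that $k\le6M\ln|Y|$ and $l\le6\rho^{-1}\ln|Y|$. There are also at most $1+\rho^{-1}\ln|X|$ deletions from $X$.

Run the algorithm for $M=1,2,4,\dots$. Abandon a run if $Y$ becomes empty or if the bound on $k$ or $l$ is exceeded. Some run with $M<2N$ succeeds. The runs together make $O_\eta(N^{1+\eta}\varepsilon^{-\eta}\log(1/\varepsilon))$ calls. Replacing $\eta$ by $\eta/2$ gives (3.2). □

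*Remark 3.3.* Step 2 is Clarkson's reweighting method [4]. Comparing the number of calls with the least number possible for the given instance follows Daskalakis, Diakonikolas, and Yannakakis [5], who study the approximation of planar convex curves. If the bound $O(s^{2/3}T^{4/3}+sT)$ of [3, Lemma 3.10] is used instead of Theorem 2.7, the same algorithm makes $O(N^{3/2}\log(1/\varepsilon))$ calls for $n\le5$. The next section shows that this exponent is right for $n=5$.

## 4. Example in dimension five

We combine Erdős's grid configuration of points and lines with the squaring map used by Erickson [8].

**THEOREM 4.1.** *There is a constant $c_0>0$ such that the following holds for infinitely many $N$. There are $\varepsilon\ge N^{-8}$, a convex quadratic $g$ on $\mathbb R^5$, and a family of polytopes $F\subset\mathbb B$, each having an $\varepsilon$-certificate with at most $N$ directions. For a suitable choice of maximizers, every randomized method making at most*

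$$c_0N^{3/2}(\log N)^{-5/2}$$

*calls fails to find a certificate, with probability at least $3/4$, for some member of the family.*

Each such $F$ has the form (1.1), with $S=\mathbb B$, $f=\operatorname{dist}(\cdot,F)$, and $\alpha=0$.

*Proof.* Let $Q$ be a large integer, and put $q=Q^3$ and $\tau=q^{-5}$. We work in the ball of radius $5q^2$ and rescale at the end. Write $x=(\xi_1,\xi_2,\zeta_1,\zeta_2,\zeta_3)$, put $\xi_3=\xi_1+\xi_2$, and define

$$g(x)=\tau+\sum_{i=1}^3(\xi_i^2-\zeta_i).$$

Lift each $v\in\{1,\dots,q\}^2$ to

$$x_v=(v_1,v_2,v_1^2,v_2^2,(v_1+v_2)^2).$$

Then $x_v$ lies in the ball, and $g(x_v)>0$. Every quadratic polynomial in $v$ is an affine function of $x_v$.

Consider the lines $\langle a,v\rangle=b$, where $a_1,a_2\in[Q/2,Q]$ are coprime integers and $b\in\{1,\dots,2Qq\}$. There are at most $2q^2$ of them. Each contains at most $3Q^2$ grid points, and each grid point lies on $\Omega(Q^2)$ of them.

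Mark the lines independently with probability $p=C_1Q^{-2}\log q$, where $C_1$ is a large constant. With probability at least $4/5$, the marked lines cover the grid and number at most $20pq^2$. Call such a marking *good*. Put

$$F=\operatorname{co}\{(x_v+x_{v'})/2\mid v\ne v'\text{ do not lie on a common marked line}\}.$$

*A short certificate.* The following inequalities hold on $F$:

$$1\le\xi_1,\xi_2\le q,\qquad\zeta_i\ge(2j+1)\xi_i-j(j+1)\quad(1\le i\le3,\ j=0,\dots,2q). \tag{4.1}$$

For each marked line, let $\psi_{a,b}$ be the affine function with $\psi_{a,b}(x_v)=(\langle a,v\rangle-b)^2$. On $F$ we also have

$$\psi_{a,b}(x)\ge1/2. \tag{4.2}$$

For a good marking, the number of these inequalities is at most $N=\lceil C_2q^{4/3}\log q\rceil$, with $C_2$ constant. Their gradients have norm $O(q^2)$.

Suppose that $x$ satisfies all of them within $\tau$. Taking $j=\lfloor\xi_i\rfloor$ in (4.1) gives

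$$\zeta_i-\xi_i^2\ge\tfrac12\operatorname{dist}(\xi_i,\mathbb Z)-\tau.$$

If $g(x)\ge0$, it follows that $\operatorname{dist}(\xi_i,\mathbb Z)\le8\tau$ and $|\zeta_i-\xi_i^2|\le3\tau$ for all $i$. So $|x-x_v|=O(q\tau)$ for some grid point $v$. A marked line through $v$ then has $\psi_{a,b}(x)=O(q^3\tau)<1/2-\tau$, a contradiction.

After rescaling to $\mathbb B$, the outer normals of these inequalities therefore form an $\varepsilon$-certificate, with $\varepsilon=q^{-10}\ge N^{-8}$.

*The number of calls.* Answer a call by scanning the midpoints of all pairs in decreasing order of the objective, with a fixed rule for ties. Return the first midpoint whose pair is not on a marked line. Decide whether a line is marked when the scan first meets it. A call ends no later than its first newly examined unmarked line. Hence it discovers at most $p/(1-p)\le2p$ new marked lines in expectation.

Suppose that one inequality $\langle c,x\rangle\le h(c)$ excludes both $x_v$ and $x_{v'}$. Their midpoint was then scanned and rejected, so both points lie on a discovered marked line. Consequently, $k$ calls exclude at most

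$$k(1+6pQ^2)=O(k\log q)$$

of the points $x_v$ in expectation. A certificate must exclude all $q^2$ of them. If $k$ is at most a small multiple of $q^2/\log q$, the probability of success is at most $1/10$. For some good marking it is therefore at most $1/8$. Finally, $q^2/\log q$ has order $N^{3/2}(\log N)^{-5/2}$. □

## 5. Concluding remarks

The dimension enters in property (i) in the proof of Theorem 2.3. There, three vectors and the two vectors $a_1,a_2$ must span the whole space. Convexity excludes a conditional measure $\nu_x$ carried by a segment (Lemma 2.5). One dimension higher we would need to exclude a conic, and Section 4 is built on that possibility.

The precision enters only through the lower bound on $\Delta$ in the proof of Theorem 2.7. Whether the factor $U^\eta$ can be removed from Corollary 2.8 remains open. So does the question of replacing $\varepsilon^{-\eta}$ in (3.2) by a power of $\log(1/\varepsilon)$. Our constants come from compactness, and we have no estimate for them.

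## Appendix

### Closest pairs and spanning trees

We use a real RAM with square roots and random choices. For a given $\eta$, the finite lists of Proposition 2.6 are part of the program.

**THEOREM A.1.** *For every $\eta>0$ there is a randomized algorithm with the following property. Its input consists of $0<\varepsilon\le1$ and two families of at most $T$ vectors in the unit ball of $\mathbb R^5$. Its expected time is at most $C_\eta T(T/\varepsilon)^\eta$. Any pair it outputs has $\langle x,y\rangle\le\varepsilon$. If some pair has $\langle x,y\rangle\le-\varepsilon$, it outputs a pair with probability at least $1/2$.*

*Proof.* We may suppose that $1/\eta$ is a power of two, so that costs can be computed with square roots. By repeating tests, we may also suppose that all weights satisfy $\omega_i\le1/4$. Perturb and normalize as in the proof of Theorem 2.7, with distinct labels. Define proper pairs of families, children, and $\Phi$ as there. Inequality (2.9) does not use the absence of negative subfamilies.

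Handle an improper pair $X,Y$ by inspection. For a proper pair, decide which case of Proposition 2.6 holds. In case (i), output a pair from the two caps. In case (ii), recurse on child $i$ with probability $4\omega_i$, independently for each $i$.

A proper node, together with its improper children, takes time $O_\eta(|X|+|Y|)=O_\eta(\Phi)$. By (2.9), the expected total potential of its proper children is at most $\Phi/2$. So the expected time of the recursion is $O_\eta(\Phi)$ at the root. This is the stated bound after $\eta$ is decreased.

Consider nodes that contain a pair in $Z$. Let $q_r$ be the supremum, over such nodes, of the probability that the run ends within $r$ levels without output. Then $q_0=0$. The children containing the pair have total weight at least one, so

$$q_{r+1}\le\exp(-4(1-q_r)).$$

By induction, $q_r\le1/2$ for all $r$. The run is almost surely finite, so it fails with probability at most $1/2$. □

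**COROLLARY A.2.** *Let $\eta>0$, and take $T$ points of $\{1,\dots,U\}^3$. A Euclidean minimum spanning tree can be found, with probability at least $1/2$, in expected time $C_\eta T^{1+\eta}U^\eta$. The same holds for a closest red–blue pair when the points have two colors.*

*Proof.* For an integer $r$,

$$|p-p'|^2-r-\tfrac12=\big\langle(|p|^2,p,1),\ (1,-2p',|p'|^2-r-\tfrac12)\big\rangle,$$

and this number has absolute value at least $1/2$. After rescaling, Theorem A.1 with $\varepsilon=U^{-O(1)}$ decides whether some red–blue pair has squared distance at most $r\le3U^2$. Binary search on $r$ finds a closest pair.

An octree on the grid gives a well-separated pair decomposition in which each point belongs to $O(\log 2U)$ pairs [9, Chapter 3]. For a sufficiently large separation constant, the closest pairs of such a decomposition contain a minimum spanning tree [2]. Compute these closest pairs and run Kruskal's algorithm. Repeating each randomized test $O(\log 2TU)$ times makes all answers correct with probability at least $1/2$. The logarithms are absorbed by decreasing $\eta$. □

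For arbitrary real coordinates, Agarwal, Edelsbrunner, Schwarzkopf, and Welzl [1] solve both problems in expected time $O((T\log T)^{4/3})$.
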